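# How Many Linear Thresholds Does It Take to Learn from Label Proportions?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning a linear threshold function (LTF) from label proportions on bags of size two, when the hypothesis may be any function of $\ell$ LTFs. For non-monochromatic bags consistent with an LTF, Saket (NeurIPS 2021) showed that half of the bags can be satisfied efficiently with one LTF, and that gaining a constant over half is NP-hard for every constant $\ell$. We determine how far $\ell$ can grow in this lower bound.

For $d$-dimensional boolean feature-vectors and polynomially many bags, the answer is $d^{1/2\pm o(1)}$. For all constants $\varepsilon,\delta>0$, it is NP-hard under randomized reductions to satisfy a $(1/2+\delta)$-fraction of such bags with any function of $d^{1/2-\varepsilon}$ LTFs. A simple algorithm satisfies all the given bags with $O(\sqrt d\log d)$ LTFs. For $m$ bags of real feature-vectors the same hardness holds up to $m^{1-\varepsilon}$ LTFs, while $2m$ suffice.

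When the target is a monotone OR, we rule out advantage $1/\ell$ with $\ell=2^{(\log d)^{1-\varepsilon}}$ LTFs, unless NP has randomized quasi-polynomial time algorithms. In all three lower bounds $1/2$ becomes $4/9$ if monochromatic bags are allowed.

## 1 Introduction

Write $\mathsf{pos}(z)=\mathbb 1_{\{z>0\}}$. A *linear threshold function* (LTF) is a classifier $\mathsf{pos}(g(\mathbf x))$ with $g$ affine. In *learning from label proportions* (LLP), feature-vectors come in *bags*, and the learner sees only the average label of each bag. A classifier *satisfies* a bag if it reproduces that average.

The smallest bag which hides anything is a *non-monochromatic* pair: two feature-vectors known only to have different labels. Given such pairs consistent with an LTF, the algorithm of Saket [15] finds an LTF satisfying half of them. The main theorem of [15] says that combining a constant number of LTFs does not help, since satisfying a $(1/2+\delta)$-fraction remains NP-hard.

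Sufficiently many LTFs must help, because they can tell all the feature-vectors apart. This leads to our question: *how many LTFs does an efficient learner need in order to beat one half?*

We show that it needs essentially as many as are used to tell the feature-vectors apart. On the boolean cube with polynomially many bags, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best constant accuracy is $1/2$ for all $1\le\ell\le d^{1/2-\varepsilon}$, and it is $1$ for $\ell\ge d^{1/2+\varepsilon}$.

### 1.1 Previous Work on LLP

Besides the results above, [15] gives a $(2/5)$-approximation for all bags of size at most two. Its hardness theorem holds even for monotone OR targets. Saket [16] later proved hardness factors of $4/9+\delta$ for bags of size at most two and $1/q+\delta$ for size at most $q$, again for functions of constantly many LTFs. Guruswami and Saket [6] proved hardness of LLP learning ORs with constant-clause CNFs and constant-width DNFs, and of LLP learning parities.

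The error terms in the analysis of [15] grow exponentially with $\ell$. We know of no published hardness result for bags of size two that allows polynomially many LTFs.

### 1.2 Problem Definition

An instance of LLP-LTF is a list of $m$ bags in $\mathbb R^d$, each of size at most two, with their label proportions. Bags may repeat. A bag with proportion $1/2$ is *non-monochromatic*, and the others are *monochromatic*. The instance is *satisfiable* if one LTF satisfies every bag.

A *function of $\ell$ LTFs* is a hypothesis $f(\mathsf{pos}(g_1(\mathbf x)),\dots,\mathsf{pos}(g_\ell(\mathbf x)))$, where $f:\{0,1\}^\ell\to\{0,1\}$ is arbitrary. This includes layered networks of any depth whose first layer consists of $\ell$ threshold units.

Our randomized reductions always map YES instances to YES instances. They map NO instances to NO instances with probability at least $3/4$. We write $\log$ for $\log_2$.

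### 1.3 Our Results

The benchmark is the following elementary upper bound. Its hypothesis memorizes the given bags, and we make no claim that it generalizes.

**Theorem 1.1.** *Given a satisfiable instance with $m$ bags, a function of at most $2m$ LTFs satisfying all bags can be found in expected polynomial time. If the feature-vectors lie in $\{0,1\}^d$, then $\lceil\pi\sqrt d\ln(2m)\rceil$ LTFs suffice.*

Our main result shows that the exponent $1/2$ is necessary even for a small constant advantage.

**Theorem 1.2.** *Let $\varepsilon,\delta\in(0,1/2)$ be constants. Given $m\le d^3$ non-monochromatic bags in $\{0,1\}^d$, it is NP-hard under randomized reductions to distinguish between:*

- YES: *an LTF with coefficients in $\{-1,0,1\}$ satisfies all bags.*
- NO: *no function of at most $d^{1/2-\varepsilon}$ LTFs satisfies more than a $(1/2+\delta)$-fraction of the bags.*

For general feature-vectors, the first bound of Theorem 1.1 has the right exponent.

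**Theorem 1.3.** *Let $\varepsilon,\delta\in(0,1/2)$ be constants. Given $m$ non-monochromatic bags in $\mathbb Z^d$ with $d\le m^\varepsilon$, it is NP-hard under randomized reductions to distinguish satisfiable instances from those in which no function of at most $m^{1-\varepsilon}$ LTFs satisfies more than a $(1/2+\delta)$-fraction of the bags.*

In particular, this rules out $d^c$ LTFs for every constant $c$. For OR targets our bound is not tight, and it needs a stronger assumption.

**Theorem 1.4.** *Let $\varepsilon\in(0,1)$ be a constant and $\ell=2^{(\log d)^{1-\varepsilon}}$. Consider non-monochromatic bags in $\{0,1\}^d$ that are all satisfied by a monotone OR. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, no polynomial time algorithm finds a function of at most $\ell$ LTFs satisfying more than a $(1/2+1/\ell)$-fraction of them.*

*If Label Cover with perfect completeness and soundness $n^{-\Omega(1)}$ is NP-hard, as conjectured in [9], then for some $c>0$ this task is NP-hard under randomized reductions with $\ell=d^c$.*

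**Theorem 1.5.** *If monochromatic bags of size two are also allowed, Theorems 1.2–1.4 hold with the accuracy $1/2$ replaced by $4/9$.*

Thus the $4/9$ bound of [16] also extends from constantly many LTFs to the optimal exponent.

**Previous Related Work.** In supervised learning, functions of constantly many LTFs were ruled out as hypotheses by Khot and Saket [7] and by Ghoshal and Saket [5]. Bounding how often a single classifier separates related points, and then taking a union bound, is an idea we take from [7, 6]. The source of the exponent $1/2$ is classical: a hyperplane cuts an $O(1/\sqrt d)$-fraction of the edges of the cube [13].

Iterating a low-degree boolean function to separate degree from combinatorial measures goes back to Nisan and Wigderson [11]. We use the Sort function of Ambainis [2], whose powers have large minimum certificate complexity (see [12]). We compose it with the index function, as is done in query-to-communication lifting.

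### 1.4 Overview of Hardness Results

**Cliques of clusters.** Our instances consist of small groups of bags. A group has $R$ clusters of feature-vectors, with bags joining every two clusters. A hypothesis that is constant on each cluster defines a cut of the complete graph $K_R$, so it satisfies at most a $(1/2+1/R)$-fraction of the group. It therefore suffices to show that, in the NO case, any one LTF cuts a cluster in far fewer than a $1/\ell$ fraction of the groups.

**Masks.** The points of a cluster share a large random part, built from vectors called *masks*. They differ only in a small *tie-breaker*. In the YES case the target LTF vanishes on the masks of all clusters but one, so it can read the tie-breakers. In the NO case, any linear form that responds to a tie-breaker almost always responds to a mask of every cluster.

To keep the features boolean, we divide the coordinates into $N$ slots. One random slot holds the tie-breaker and the others hold random masks. The Littlewood–Offord inequality then bounds the cutting probability by about $1/\sqrt N$.

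**Failure probability versus dimension.** To reach the exponent $1/2$, the dimension $D$ of a slot must be negligible compared to $N$. Masking must therefore fail with probability at most $D^{-K}$, for an arbitrarily large constant $K$. This is the main difficulty, since ordinary repetition raises both the dimension and the failure probability to the same power.

We take the features to be low-degree monomials in the variables of a constraint system. The dimension is then governed by the *degree* of the function that selects the special cluster. We show that the failure probability is governed by the *number of inputs that must be fixed* to make that function constant. For iterated Sort these quantities are $2^t$ and $3^t$, and their ratio is unbounded.

## 2 Satisfying All Bags Using Many LTFs

*Proof (of Theorem 1.1).* Take one unknown over $\mathbb F_2$ for each distinct feature-vector. A monochromatic bag fixes its unknowns, and a non-monochromatic bag says that its two unknowns sum to $1$. This system is consistent, so we can compute a solution. It remains to find LTFs that give distinct feature-vectors distinct sign patterns, since $f$ can then be a table of the solution.

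There are at most $2m$ feature-vectors. Their projections on a generic direction are distinct, so $2m-1$ parallel hyperplanes separate them.

In the boolean case, map the cube affinely to $\{-1,1\}^d$. Distinct points then subtend an angle of at least $2/\sqrt d$. A random homogeneous hyperplane separates them with probability at least $2/(\pi\sqrt d)$. With $\lceil\pi\sqrt d\ln(2m)\rceil$ independent hyperplanes, some pair stays unseparated with probability at most $\binom{2m}{2}(2m)^{-2}<1/2$. We repeat until all pairs are separated. $\square$

## 3 Label Cover and Statement of Hardness Reduction

A *Label Cover* instance has a bipartite multigraph $(V,U,E)$, a label set $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\sigma$ satisfies $e=(v,u)$ if $\pi_e(\sigma(v))=\sigma(u)$. The instance has *size* $n$ if it has at most $n$ vertices, edges and labels. The problem with *soundness* $\zeta$ is to distinguish fully satisfiable instances from those in which every labeling satisfies at most a $\zeta$-fraction of the edges.

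**Theorem 3.1.** *(a) [3, Corollary 1.4] For every constant $c$, Label Cover with soundness $(\log n)^{-c}$ is NP-hard.*

*(b) (PCP theorem and [14]) For every constant $\varepsilon>0$, SAT reduces in quasi-polynomial time to Label Cover with soundness $2^{-(\log n)^{1-\varepsilon}}$.*

All our reductions pass through the following object.

**Definition 3.2.** A *masking system* with $R\ge2$ classes, dimension $D$ and list size $S$ is an efficiently samplable distribution over *tests*. A test consists of:

- nonempty sets $Z_1,\dots,Z_R\subseteq\{0,1\}^D$ of *masks*, each of size at most $S$;
- a set $A=\{\mathbf a_0\}\cup\{\mathbf a_j,\bar{\mathbf a}_j:j\in[R]\}\subseteq\{0,1\}^D$ of *tie-breakers*.

The system is *complete*, with witness $\mathbf w^*\in\{-1,0,1\}^D$, if every test has a class $j^*$ such that for all $j\in[R]$:

- $\langle\mathbf w^*,\mathbf a_0\rangle=1$, $\ \langle\mathbf w^*,\mathbf a_j\rangle=\mathbb 1_{\{j=j^*\}}$ and $\langle\mathbf w^*,\bar{\mathbf a}_j\rangle=\mathbb 1_{\{j\ne j^*\}}$;
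- $\langle\mathbf w^*,\mathbf z\rangle\ge0$ for all $\mathbf z\in Z_j$, with equality if $j\ne j^*$.

For $\Gamma\ge1$, a test *masks* $\mathbf w\in\mathbb R^D$ if
$$\max_{\mathbf a\in A}|\langle\mathbf w,\mathbf a\rangle|\le\Gamma\max_{\mathbf z\in Z_j}|\langle\mathbf w,\mathbf z\rangle|\qquad\text{for every }j\in[R].\tag{1}$$
The system is *$(\eta,\Gamma)$-sound* if every $\mathbf w$ is masked by a random test with probability at least $1-\eta$.

The next three theorems are proved in Appendices B, C and D respectively.

**Theorem 3.3.** *Take a masking system and parameters $\eta,\Gamma,N,\kappa$ as in one of these settings:*

- *(boolean) $d=ND+R$, $\ \mathcal X=\{0,1\}^d$, and $\kappa\ge\eta+6R\Gamma\sqrt{S/N}$;*
- *(integer) $d=D+R$, $\ \mathcal X=\{0,\dots,SN+1\}^d$, and $\kappa\ge\eta+3R\Gamma/N$.*

*Let $\Delta=(d+1)\log(|\mathcal X|+1)+2$ and $T=\lceil\Delta/\kappa\rceil$. From $T$ random tests, a randomized procedure running in time $\mathrm{poly}(T,N,D,S,R)$ builds $R(R-1)T$ non-monochromatic bags in $\mathcal X$ such that:*

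- (Completeness) *If the system is complete, all bags are satisfied by a homogeneous LTF whose coefficients are entries of $\mathbf w^*$ or zero.*
- (Soundness) *If the system is $(\eta,\Gamma)$-sound, then with probability at least $3/4$, for every $\ell$, no function of $\ell$ LTFs satisfies more than a $(1/2+1/R+7\kappa\ell)$-fraction of the bags.*

*A variant with three times as many bags, some of them monochromatic, has $4/9$ in place of $1/2$.*

**Theorem 3.4.** *Let $5\le R\le n$. A Label Cover instance of size $n$ yields a masking system with $R$ classes, $D\le n^2$ and $S\le n^2+1$, samplable in time $\mathrm{poly}(n)$. If the instance is satisfiable, the system is complete with a witness in $\{0,1\}^D$. If no labeling satisfies more than an $R^{-4}$-fraction of the edges, the system is $(2/R^2,n)$-sound.*

**Theorem 3.5.** *Let $K$ be a constant and $R\ge2$ a constant power of two. There is a polynomial time reduction from SAT to masking systems with $R$ classes and $D,S\le Q$, where $Q$ is at least the formula length and polynomial in it. Satisfiable formulas give complete systems. Unsatisfiable formulas give $(Q^{-K},Q)$-sound systems.*

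From now on, input sizes are assumed large in terms of all fixed constants.

*Proof (of Theorem 1.2).* Apply Theorem 3.5 with $R\ge2/\delta$ and an integer $K\ge2/\varepsilon$. Use the boolean setting of Theorem 3.3 with $N=Q^{2K}$ and $\kappa=Q^{2-K}$. This is allowed because $1+6RQ^{3/2}\le Q^2$.

We have $Q^{2K}\le d\le Q^{2K+2}$. Hence $m=O(d^2/\kappa)=O(d^{5/2})\le d^3$. Any $\ell\le d^{1/2-\varepsilon}$ is at most $Q^{K-3}$, so $7\kappa\ell\le7/Q\le\delta/2$. $\square$

*Proof (of Theorem 1.3).* Apply Theorem 3.5 with $R\ge2/\delta$ and an integer $K\ge4/\varepsilon$. Use the integer setting with $N=3RQ^{K+1}$ and $\kappa=2Q^{-K}$.

Now $d\le2Q$ and $\Delta=O(Q^2\log Q)$, so $Q^K\le m\le Q^{K+3}$ and $d\le m^\varepsilon$. Any $\ell\le m^{1-\varepsilon}$ is at most $Q^{K-1}$, so $7\kappa\ell\le14/Q\le\delta/2$. $\square$

*Proof (of Theorem 1.4).* Apply Theorem 3.4, and use the boolean setting with $N=36R^6n^2S$ and $\kappa=3/R^2$. Then $d\le n^{O(1)}$. In the YES case the target is homogeneous with $0/1$ coefficients, so it is a monotone OR. In the NO case no function of $R$ LTFs satisfies more than a $(1/2+22/R)$-fraction of the bags. It is therefore enough to have $\ell\le R/22$.

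Theorem 3.1(b), used with $\varepsilon/2$, allows $R=\lfloor2^{(\log n)^{1-\varepsilon/2}/4}\rfloor$, which gives the first claim. Soundness $n^{-\Omega(1)}$ allows $R=n^{\Omega(1)}$, which gives the second. $\square$

*Proof (of Theorem 1.5).* Use the variant of Theorem 3.3 in the three proofs above. $\square$

## 4 Conclusions and Future Work

For LTF targets, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we have found the exponent of the number of LTFs needed to beat one half by a constant on non-monochromatic pairs. That number is $d^{1/2\pm o(1)}$ on the cube with polynomially many bags, and $m^{1\pm o(1)}$ in general.

For OR targets a gap remains between $2^{(\log d)^{1-\varepsilon}}$ and $O(\sqrt d\log m)$. Theorem 3.5 relies on cancellation between positive and negative coefficients, which an OR does not provide. It would also be interesting to derandomize the reductions, and to find the corresponding exponent for functions of low-degree polynomial thresholds.

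## A Preliminaries for Hardness Results

**Fact A.1** (Littlewood–Offord [4]). *Let $|c_1|,\dots,|c_b|\ge c>0$, and let $\xi_1,\dots,\xi_b$ be independent uniform bits. Then $\sum_i\xi_ic_i$ lies in a given half-open interval of length $c$ with probability at most $2^{-b}\binom b{\lfloor b/2\rfloor}\le(b+1)^{-1/2}$.*

**Fact A.2.** *If $X$ is binomial with parameters $(k,p)$, then $\mathsf E[1/(X+1)]\le1/((k+1)p)$. Also, $\Pr[X\ge x]\le2^{-x}$ for $x\ge6kp$.*

**Fact A.3** (Sauer's lemma). *LTFs induce at most $(|\mathcal X|+1)^{d+1}$ labelings of a finite set $\mathcal X\subseteq\mathbb R^d$.*

**Fact A.4** (expander walks, see [1]). *For any vertex set and any $\lambda\ge2$, one can efficiently build a regular multigraph of degree $\lambda^{O(1)}$ with the following property. A random walk with $k$ vertices and a uniform start stays inside a given set of density $\mu$ with probability at most $(\mu+1/\lambda)^k$.*

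**Fact A.5** (from $2^{-\lambda}$-biased spaces [10]). *For a finite set $Y$, one can efficiently list $\mathrm{poly}(|Y|,2^\lambda)$ functions $Y\to\{0,1\}$ such that at most a $4\cdot2^{-\lambda}$ fraction of them are constant on any given $\lambda$ distinct points.*

**Lemma A.6** (see [2, 12]). *For every $t\ge1$ there is a boolean function $g_t$ of $4^t$ bits, of real degree at most $2^t$, that remains non-constant whenever fewer than $3^t$ inputs are fixed.*

*Proof.* In $\pm1$ notation, let $g_1=(z_1z_2+z_2z_3+z_3z_4-z_1z_4)/2$. It equals $1$ if the sequence $z_1,\dots,z_4$ changes sign at most once, and $-1$ otherwise. Fixing two cyclically adjacent inputs leaves a quadratic monomial. Fixing two opposite inputs leaves $\pm z_i$. So fixing two inputs never makes $g_1$ constant.

Let $g_t$ apply $g_1$ to four disjoint copies of $g_{t-1}$. If fewer than $3^t$ inputs are fixed, then by induction at most two of the copies become constant. Hence $g_t$ stays non-constant. $\square$

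## B Hardness Reduction and Proof of Theorem 3.3

A *group* is generated by sampling a test and forming a point $X_j(\mathbf a)$ for each $j\in[R]$ and $\mathbf a\in A$. The last $R$ coordinates of $X_j(\mathbf a)$ hold the $j$-th unit vector. The other coordinates are as follows.

- **Boolean setting.** There are $N$ slots of $D$ coordinates each. Choose one uniform $p^*\in[N]$ for the group. For each $j$ and each $p\ne p^*$, independently choose a uniform $\mathbf z_{j,p}\in Z_j$ and a uniform bit $\xi_{j,p}$. The point $X_j(\mathbf a)$ has $\mathbf a$ in slot $p^*$ and $\xi_{j,p}\mathbf z_{j,p}$ in each slot $p\ne p^*$.
- **Integer setting.** Choose independent uniform $\xi_{j,\mathbf z}\in[N]$. The first $D$ coordinates of $X_j(\mathbf a)$ are $\mathbf a+\sum_{\mathbf z\in Z_j}\xi_{j,\mathbf z}\mathbf z$.

For each ordered pair $j\ne k$, the group has the non-monochromatic bag
$$\{X_j(\bar{\mathbf a}_k),\ X_k(\mathbf a_k)\}.$$
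In the variant, this bag is listed twice, and we add the bag $\{X_j(\mathbf a_0),X_k(\mathbf a_0)\}$ with proportion $1$. The instance consists of $T$ independent groups.

### B.1 Proof of Completeness

Use the weights $\mathbf w^*$ on every slot (on the first $D$ coordinates in the integer setting), and zero on the last $R$ coordinates.

If $k=j^*$, then $j\ne j^*$. The linear form is then $0$ on $X_j(\bar{\mathbf a}_k)$ and at least $1$ on $X_k(\mathbf a_k)$. If $k\ne j^*$, it is at least $1$ on $X_j(\bar{\mathbf a}_k)$ and $0$ on $X_k(\mathbf a_k)$. It is at least $1$ on every $X_j(\mathbf a_0)$. So all bags are satisfied. $\square$

### B.2 Proof of Soundness

An LTF *cuts* a group if, for some $j$, it is non-constant on the cluster $\{X_j(\mathbf a):\mathbf a\in A\}$.

**Lemma B.1.** *If the system is $(\eta,\Gamma)$-sound, any fixed LTF cuts a random group with probability at most $\kappa$.*

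*Proof.* In the boolean setting, let $\mathbf w_p$ be the weights of the LTF on slot $p$. Since $p^*$ is independent of the test, $\mathbf w_{p^*}$ is unmasked with probability at most $\eta$.

Fix the test, and put $J_p=\max_{\mathbf a\in A}|\langle\mathbf w_p,\mathbf a\rangle|$. List the masked slots in non-increasing order of $J_p$. Condition on $p^*$ being the $i$-th slot of this list, and write $J=J_{p^*}$. If $J=0$, no cluster is cut. Otherwise cluster $j$ is cut only if
$$Y_j=\sum_{p\ne p^*}\xi_{j,p}\langle\mathbf w_p,\mathbf z_{j,p}\rangle$$
lies in a fixed closed interval of length $2J$. That interval is covered by at most $3\Gamma$ half-open intervals of length $J/\Gamma$.

By (1), each of the $i-1$ earlier slots has $|\langle\mathbf w_p,\mathbf z_{j,p}\rangle|\ge J/\Gamma$ with probability at least $1/S$, independently. Let $b$ count the earlier slots where this happens. Condition on all the masks and on the bits of all other slots, and apply Fact A.1. By Jensen's inequality and Fact A.2, cluster $j$ is cut with probability at most
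$$3\Gamma\,\mathsf E[(b+1)^{-1/2}]\le3\Gamma\sqrt{S/i}.$$
Summing over $j$ and averaging over $p^*$, the total probability is at most
$$\eta+\frac RN\sum_{i=1}^N3\Gamma\sqrt{S/i}\ \le\ \eta+6R\Gamma\sqrt{S/N}.$$

In the integer setting, let $\mathbf w$ be the weights on the first $D$ coordinates. Suppose that $\mathbf w$ is masked and that $J=\max_{\mathbf a}|\langle\mathbf w,\mathbf a\rangle|>0$. For each $j$, some $\mathbf z\in Z_j$ has $|\langle\mathbf w,\mathbf z\rangle|\ge J/\Gamma$. Given the other coefficients, at most $2\Gamma+1\le3\Gamma$ values of $\xi_{j,\mathbf z}$ allow cluster $j$ to be cut. The total probability is at most $\eta+3R\Gamma/N$. $\square$

By Fact A.2, a fixed LTF cuts at least $6\kappa T+\Delta$ of the $T$ groups with probability at most $2^{-\Delta}$. By Fact A.3 and a union bound, with probability at least $3/4$ every LTF cuts at most $6\kappa T+\Delta\le7\kappa T$ groups. Assume that this holds.

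A function of $\ell$ LTFs is then constant on every cluster in all but a $7\kappa\ell$ fraction of the groups. In such a group, let $\rho$ be the fraction of clusters labeled $1$. The fraction of its bags that are satisfied is
$$\frac R{R-1}\cdot2\rho(1-\rho)\le\frac12+\frac1R.$$
In the variant it is at most
$$\frac R{R-1}\cdot\frac{4\rho(1-\rho)+\rho^2}3\le\frac49+\frac1R.$$
This completes the proof of Theorem 3.3. $\square$

## C Masking System for OR: Proof of Theorem 3.4

The coordinates are the pairs $(v,i)\in V\times\Sigma$. A test chooses a uniform edge $e=(v,u)$ and a uniformly random function $\varphi:\Sigma\to[R]$.

- The vector $\mathbf a_j$ is the indicator of $\{(v,i):\varphi(\pi_e(i))=j\}$. We put $\mathbf a_0=\sum_j\mathbf a_j$ and $\bar{\mathbf a}_j=\mathbf a_0-\mathbf a_j$.
- The set $Z_j$ consists of $\mathbf 0$ and the unit vectors at all $(v',i)$ such that some edge $e'=(v',u)$ has $\varphi(\pi_{e'}(i))=j$.

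**Completeness.** Given a satisfying labeling $\sigma$, let $\mathbf w^*$ be the indicator of $\{(v,\sigma(v)):v\in V\}$, and let $j^*=\varphi(\sigma(u))$. Every edge $e'=(v',u)$ has $\varphi(\pi_{e'}(\sigma(v')))=j^*$. This gives all the conditions of Definition 3.2.

**Soundness.** Fix $\mathbf w$. Let $\sigma(v)$ maximize $|w_{v,i}|$ over $i$, and let $W_v$ be the maximum. Give the edge $e=(v,u)$ the *colour* $\pi_e(\sigma(v))$. At each $u$, order the edges by non-increasing $W_v$. Call an edge *early* if it and its predecessors carry fewer than $R^2$ colours.

Label each $u$ with the most frequent colour among its early edges. This satisfies at least an $R^{-2}$ fraction of the early edges. Hence at most an $R^{-2}$ fraction of all edges are early.

Suppose that $e=(v,u)$ is not early. Except with probability $R(1-1/R)^{R^2}\le R\exp(-R)\le R^{-2}$, the function $\varphi$ maps the colours of $e$ and its predecessors onto $[R]$. In that case every $Z_j$ contains a unit vector whose weight has magnitude at least $W_v$. Every tie-breaker satisfies $|\langle\mathbf w,\mathbf a\rangle|\le nW_v$, so (1) holds with $\Gamma=n$. $\square$

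## D Masking System for LTFs: Proof of Theorem 3.5

### D.1 A constraint system with undetermined probes

A *constraint system* of size $n$ has at most $n$ variables, each with an alphabet of size at most $n$. It has a list of *forbidden* assignments to pairs of variables. Some of its boolean variables are designated as *probes*.

A *term* $\tau$ is a partial assignment, and $|\tau|$ is the number of variables it assigns. A term is *valid* if it contains no forbidden pair.

A family $\mathcal H$ of valid terms is *$k$-extendable* if the following holds. For each $\tau\in\mathcal H$ with $|\tau|<k$, and each variable $v$ not assigned by $\tau$, some extension of $\tau$ to $v$ alone lies in $\mathcal H$. This is the extension property of strategies in existential pebble games [8].

A probe is *split* at $\tau\in\mathcal H$ if each of the values $0$ and $1$ is given to it by some member of $\mathcal H$ that extends $\tau$ by at most four variables.

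**Lemma D.1.** *There are an absolute constant $\gamma>0$ and a polynomial time reduction from SAT to constraint systems with the following properties.*

- *If the formula is satisfiable, there is a valid total assignment.*
- *Otherwise, for every $k$-extendable $\mathcal H$ and every $\tau\in\mathcal H$ with $|\tau|\le k-4$, at most a $\beta:=n^{-\gamma}$ fraction of the probes are not split at $\tau$.*

*Proof.* By Theorem 3.1(a), start from a Label Cover instance of size $n_0$ and soundness $\lambda^{-3}$, where $\lambda=\lceil\log n_0\rceil$.

Take a universal hash family of $\mathrm{poly}(n_0)$ functions $\psi:\Sigma\to[\lambda^3]$, so that two distinct labels collide with probability at most $\lambda^{-3}$. A *cell* is a pair $(e,\psi)$ with $e\in E$. Put the graph of Fact A.4 on the cells, and consider its walks with $k_0=\lceil\lambda/\log(\lambda/3)\rceil$ vertices. There are $\mathrm{poly}(n_0)$ such walks. The set $Y=[\lambda^3]^{2k_0}$ also has size $\mathrm{poly}(n_0)$.

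The system has three kinds of variables.

1. Each Label Cover vertex is a variable. Pairs of labels that violate an edge are forbidden.
2. Each walk $\omega$ has a variable $y_\omega\in Y$. For each cell $(e,\psi)$ on $\omega$, it lists the $\psi$-values of the labels at the two ends of $e$. We forbid every disagreement between $y_\omega$ and one of these vertices.
3. For each walk $\omega$ and each function $\phi$ from Fact A.5, there is a probe $w_{\omega,\phi}$. We forbid $w_{\omega,\phi}\ne\phi(y_\omega)$.

The size is $n=\mathrm{poly}(n_0)$, and a satisfying labeling extends to a valid total assignment.

In the NO case, fix $\mathcal H$ and $\tau$. Let $\mathcal A(v)$ be the set of labels given to the vertex $v$ by members of $\mathcal H$ that extend $\tau$ by at most two variables. By extendability and validity, every edge $(v,u)$ is satisfied by some pair in $\mathcal A(v)\times\mathcal A(u)$. Labeling each vertex at random from its set shows that at most a $\lambda^2\cdot\lambda^{-3}$ fraction of the edges have both sets smaller than $\lambda$.

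Call $(e,\psi)$ *good* if $\psi$ takes at least $\lambda$ values on $\mathcal A(v)$ for some endpoint $v$ of $e$. The fraction of cells that are not good is at most $1/\lambda+\binom\lambda2\lambda^{-3}\le2/\lambda$. So all but a $(3/\lambda)^{k_0}\le2^{-\lambda}$ fraction of the walks contain a good cell.

Let $\omega$ contain a good cell. Take the $\lambda$ terms witnessing this, and extend each within $\mathcal H$ to assign $y_\omega$. By validity they give $y_\omega$ distinct values. If $\phi$ is non-constant on these values, one more extension shows that $w_{\omega,\phi}$ is split. The fraction of unsplit probes is thus at most $5\cdot2^{-\lambda}\le5/n_0\le n^{-\gamma}$. $\square$

**Following a request.** Let $\mathcal H$ be extendable. Take $\tau\in\mathcal H$, probes $w_1,\dots,w_p$, and a *request* in $\{0,1\}^p$. We process the probes in order, starting from $\tau$.

- If the next probe is split at the current term, we move to an extension in $\mathcal H$ that gives it the requested value and adds at most four variables.
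- Otherwise the step is a *miss*, and we move to an extension in $\mathcal H$ that assigns the probe and adds at most one variable.

Extensions are chosen by a fixed rule depending only on the current term, the probe and the requested bit. In the NO case, Lemma D.1 gives the following.

> $(\ast)$ Suppose that $\mathcal H$ is $k$-extendable and $|\tau|+4p\le k$. For a fixed request and independent uniform probes, each step is a miss with probability at most $\beta$, conditioned on the earlier probes.

### D.2 A low-degree function that takes all its values

Let $t$ be a constant, to be chosen later. Set
$$C=3^t,\qquad q=8t,\qquad s=q4^t,\qquad r=qs(2t+1)2^t+4\log R.\tag{2}$$
Note that $2^q\ge sC$ and $r\ge4s(2t+1)$. In the rest of this appendix, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $t$ and $R$.

Let $F:\{0,1\}^s\to\{0,1\}^q$ consist of $q$ disjoint copies of $g_t$. By Lemma A.6, $F$ remains onto whenever fewer than $C$ of its inputs are fixed.

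Replace each input of $F$ by an *index gadget*. A gadget has $2t$ address bits and $4^t$ data bits, and it outputs the addressed data bit. Call the resulting function $G$. Each output bit of $G$ has degree at most $(2t+1)2^t$.

A *random block* is $G$ with an independent uniform probe substituted for each address bit and each data bit. A term *forces* $G=y$ if every total assignment extending it, valid or not, gives $G=y$.

**Lemma D.2.** *In the NO case, let $\mathcal H$ be $r$-extendable and contain the empty term. Except with probability $O(\beta^C)$, a random block has the following property: for every $y\in\{0,1\}^q$, some $\tau\in\mathcal H$ with $|\tau|\le r$ forces $G=y$.*

*Proof.* Every term below has size at most $4s(2t+1)\le r$, so $(\ast)$ applies throughout.

First reveal the $2ts$ address probes. Take a union bound over all requests and all sets of $C$ steps. By $(\ast)$, except with probability $O(\beta^C)$, every request for these probes has fewer than $C$ misses when followed from the empty term. Fix address probes with this property.

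We now reveal data probes in $C$ rounds. Each round reveals at most one new data position in each gadget, and runs as follows.

1. In each gadget choose a data position that has not been revealed. One exists because $4^t\ge C$. Request the addresses of these positions, and follow the request from the empty term. The resulting term fixes an actual address $\alpha_i$ in each gadget $i$. Let $I$ be the set of gadgets in which a miss occurred. Then $|I|<C$, and $\alpha_i$ is an unrevealed position for every $i\notin I$.
2. For each $i\in I$, reveal the data probe at $\alpha_i$, and extend the term within $\mathcal H$ to assign it. Call the result $\tau'$.
3. Reveal the data probes at $\alpha_i$ for $i\notin I$. The round *succeeds* if no request for these probes has a miss when followed from $\tau'$.

The probes in Step 3 are uniform and independent, given everything revealed before them. By $(\ast)$, a round therefore fails with conditional probability at most $s2^s\beta$. All $C$ rounds fail with probability $O(\beta^C)$.

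In a successful round, $\tau'$ fixes the inputs of $F$ that belong to $I$. Every setting of the remaining inputs is forced by some extension of $\tau'$ in $\mathcal H$. Since $|I|<C$, these settings produce every output $y$. $\square$

### D.3 The tests

A test samples $s$ independent random blocks $G_1,\dots,G_s$. Their outputs form an address $\mathbf G\in\{0,1\}^{qs}$. For each $\alpha\in\{0,1\}^{qs}$, the test also samples a *row* of $\log R$ independent uniform probes. We read its value $\mathrm{row}_\alpha$ as an element of $[R]$. Define functions on total assignments by
$$u_j=\sum_\alpha\mathbb 1_{\{\mathbf G=\alpha\}}\mathbb 1_{\{\mathrm{row}_\alpha=j\}},\qquad j\in[R].$$
They are $\{0,1\}$-valued and sum to $1$.

Write $1_\tau$ for the indicator that a total assignment extends $\tau$. Call a function *$k$-simple* if it is an integer combination of indicators $1_\tau$ with $|\tau|\le k$, whose coefficients have absolute sum $O(1)$. The product of two term indicators is either zero or the indicator of their union. So the product of a $k$-simple and a $k'$-simple function is $(k+k')$-simple. By (2), each $\mathbb 1_{\{\mathbf G=\alpha\}}$ and each $u_j$ is $r$-simple.

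Let $\mathcal P$ be the real span of the functions $1_\tau$ with $|\tau|\le5r$. We first describe the test inside $\mathcal P$. Its tie-breakers are $1$, $u_j$ and $1-u_j$, and its masks are
$$\mathcal Z_j=\{u_j1_\tau:|\tau|\le4r\}\ \cup\ \{1_\tau:|\tau|\le4r,\ \tau\text{ invalid}\}.$$

**Encoding as boolean vectors.** Distinguish one symbol in each alphabet. The indicators of the terms of size at most $5r$ that avoid these symbols form a basis $b_1,\dots,b_{D_0}$ of $\mathcal P$, with $D_0\le(n^2+1)^{5r}$. The indicator of a distinguished symbol is $1$ minus the indicators of the other symbols. Hence every mask or tie-breaker $f=\sum_if_ib_i$ has integer coordinates with $\sum_i|f_i|\le B:=n^{6r}$.

The boolean coordinates are the triples $(i,\pm,c)$ with $i\in[D_0]$ and $c\in[B]$. Let $\mathrm{enc}(f)$ be the indicator of $\{(i,\mathrm{sign}(f_i),c):c\le|f_i|\}$. A *cancelling pair* is the indicator of a set $\{(i,+,c),(i,-,c')\}$.

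The final test has $\mathbf a_0=\mathrm{enc}(1)$, $\mathbf a_j=\mathrm{enc}(u_j)$ and $\bar{\mathbf a}_j=\mathrm{enc}(1-u_j)$. The set $Z_j$ consists of $\mathrm{enc}(\mathcal Z_j)$ and all cancelling pairs. With $Q=n^{23r}$ we have
$$D=2BD_0\le Q,\qquad S\le2(n^2+1)^{4r}+B^2D_0\le Q.$$
Tests can be sampled in polynomial time.

### D.4 Proof of Completeness

Let $\sigma$ be a valid total assignment, and put $w^*_{(i,\pm,c)}=\pm b_i(\sigma)$. Then $\langle\mathbf w^*,\mathrm{enc}(f)\rangle=f(\sigma)$, and $\mathbf w^*$ vanishes on cancelling pairs.

Let $j^*$ be the class with $u_{j^*}(\sigma)=1$. The tie-breakers take the required values. Indicators of invalid terms vanish at $\sigma$. Finally, $u_j(\sigma)1_\tau(\sigma)$ is non-negative, and it is zero for $j\ne j^*$. $\square$

### D.5 Proof of Soundness

**Lemma D.3.** *In the NO case, let $L:\mathcal P\to\mathbb R$ be linear, and put $\Lambda=\max_{|\tau|\le r}|L(1_\tau)|$. Except with probability $O(\beta^{sC})$ over the test, every $\mathcal Z_j$ contains a function $z$ with $|L(z)|\ge\Lambda n^{-3r}$.*

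*Proof.* We may assume that $\Lambda>0$. We may also assume that
$$|L(1_\tau)|<\Lambda n^{-3r}\quad\text{for all invalid }\tau\text{ with }|\tau|\le4r,\tag{3}$$
since otherwise the conclusion holds for every test.

*Extendable families from $L$.* Let $f$ be $3r$-simple with $|L(f)|=\Omega(\Lambda n^{-r})$. Define
$$\mathcal H_f=\{\tau:\ |\tau|\le r,\ \ |L(f1_\tau)|\ge|L(f)|\,n^{-|\tau|}\}.$$
This family contains the empty term. For a variable $v$ not assigned by $\tau$, the function $1_\tau$ is the sum of the indicators of the at most $n$ extensions of $\tau$ to $v$. This gives the extension property.

If $\tau$ is invalid and $|\tau|\le r$, then $f1_\tau$ is a combination of invalid terms of size at most $4r$, with absolute coefficient sum $O(1)$. By (3), $|L(f1_\tau)|=O(\Lambda n^{-3r})$, which is less than $|L(f)|n^{-r}$. So all members of $\mathcal H_f$ are valid, and $\mathcal H_f$ is $r$-extendable.

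*Finding many addresses.* Let the term $\mu$ attain $\Lambda$. The family $\mathcal H_{1_\mu}$ does not depend on the test. The $s$ blocks are independent, so except with probability $O(\beta^{sC})$, some block $G_i$ satisfies the conclusion of Lemma D.2 for this family. Fix blocks for which this happens.

For each $y\in\{0,1\}^q$ we obtain a term $\tau_y$ of size at most $r$ that forces $G_i=y$ and has $|L(1_\mu1_{\tau_y})|\ge\Lambda n^{-r}$. The functions $\mathbb 1_{\{\mathbf G=\alpha\}}$ sum to $1$. Hence there is an address $\alpha_y$ such that
$$f_y=1_\mu1_{\tau_y}\mathbb 1_{\{\mathbf G=\alpha_y\}}\quad\text{satisfies}\quad|L(f_y)|\ge2^{-qs}\Lambda n^{-r}.$$
The function $f_y$ is $3r$-simple. It is nonzero, so the $i$-th block of $\alpha_y$ equals $y$. The $2^q$ addresses $\alpha_y$ are therefore distinct.

*Finding a row that takes all values.* Now reveal the rows. Call $y$ *successful* if no request for the probes of $\mathrm{row}_{\alpha_y}$ has a miss when followed in $\mathcal H_{f_y}$ from the empty term. By $(\ast)$, each $y$ is unsuccessful with probability at most $\beta R\log R$. These events depend on distinct rows, so they are independent. Since $2^q\ge sC$, some $y$ is successful except with probability $O(\beta^{sC})$.

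Take a successful $y$ and any $j\in[R]$. Some $\tau\in\mathcal H_{f_y}$ sets $\mathrm{row}_{\alpha_y}=j$. Then $u_j=1$ wherever $f_y1_\tau\ne0$, and so
$$|L(u_jf_y1_\tau)|=|L(f_y1_\tau)|\ge2^{-qs}\Lambda n^{-2r}.$$
The function $f_y1_\tau$ is $4r$-simple. Thus $u_jf_y1_\tau$ is a combination of members of $\mathcal Z_j$ with absolute coefficient sum $O(1)$. One of these members has $|L(z)|=\Omega(\Lambda n^{-2r})$, which exceeds $\Lambda n^{-3r}$. $\square$

We now pass to the boolean encoding. Given $\mathbf w\in\mathbb R^D$, define $L$ by $L(b_i)=w_{(i,+,1)}$. Let $\nu$ be the largest value of $|\langle\mathbf w,\mathbf z\rangle|$ over cancelling pairs $\mathbf z$. Then $|w_{(i,\pm,c)}\mp L(b_i)|\le2\nu$ for all $i$ and $c$. So every mask or tie-breaker $f\in\mathcal P$ satisfies
$$|\langle\mathbf w,\mathrm{enc}(f)\rangle-L(f)|\le2B\nu.\tag{4}$$

Consider a test that satisfies the conclusion of Lemma D.3. Fix $j$ and put $M=\max_{\mathbf z\in Z_j}|\langle\mathbf w,\mathbf z\rangle|$, so that $M\ge\nu$. By (4), $\Lambda n^{-3r}\le M+2B\nu\le3BM$.

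Each tie-breaker $f$ is $r$-simple, so $|L(f)|=O(\Lambda)$. Using (4) again,
$$|\langle\mathbf w,\mathrm{enc}(f)\rangle|\le O(\Lambda)+2BM=O(n^{9r})\,M\le QM.$$
Thus the test masks $\mathbf w$ with $\Gamma=Q$.

It remains to choose $t$. The failure probability is $O(n^{-\gamma sC})$, while $Q^{-K}=n^{-23rK}$. By (2),
$$\frac r{sC}=8t(2t+1)\left(\frac23\right)^t+\frac{4\log R}{sC},$$
which tends to $0$ as $t\to\infty$. Since $\gamma$ is an absolute constant, we can fix $t$, depending only on $K$ and $R$, such that $\gamma sC>23rK$. The system is then $(Q^{-K},Q)$-sound, which completes the proof of Theorem 3.5. $\square$
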